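# The Worst-Case Size of the t-Test with Peers-of-Peers Instruments in the Linear-in-Means Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Peers-of-peers instruments are often weak, and in the classical IV model a weak instrument can push the size of the t-test to one. We show that this cannot happen when endogeneity comes from the reflection problem alone, and we compute how large the size can be. Let $\theta<1$ bound the product of a nonnegative peer effect and the spectral norm of the network. Over all instrument strengths, and all networks satisfying a mild regularity condition, the asymptotic size of the conventional 5% test is exactly

$$2\Phi\Big(-1.96\sqrt{1-(3\theta-1)_+^2/(8\theta^2)}\Big).$$

The test is therefore valid if and only if $\theta\le 1/3$, and its size stays below 16.6% on the whole stability region. We also obtain the exact size for row-normalized networks, and show that the test is valid on stable Erdős–Rényi networks from the very sparse to the very dense. Network-HAC standard errors destroy these guarantees: with them, the worst-case size is one.

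## 1 Introduction

People respond to their peers, who respond to them in turn. This feedback makes peer outcomes endogenous in the linear-in-means model

$$Y=\alpha\iota+\beta GY+\gamma X+\delta GX+\varepsilon, \tag{1}$$

where $G$ is the network (Manski, 1993). Following Bramoullé, Djebbari and Fortin (2009), applied work instruments $GY$ with the characteristics of friends of friends.

Canen and Chadha (2026) show that this instrument is often weak, and they recommend Anderson–Rubin (1949) inference. Yet their simulations contain a puzzle. Across 96 designs, with average first-stage $F$-statistics as low as 0.18, the conventional 95% interval never covers less than 93.5% of the time. Classical theory says that its coverage can be arbitrarily close to zero (Dufour, 1997).

In this paper, we ask how badly the conventional t-test can fail in (1), on any network. The classical worst case needs an irrelevant instrument together with near-perfect endogeneity. In (1), however, the degree of endogeneity is determined by $\beta$ and $G$.

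First, we show that a network without self-links can generate only limited endogeneity. With positive, stable peer effects, the squared correlation between the structural error and the noise in $GY$ is below one half.

As our main contribution, we then find the worst-case size in closed form for the two standard parameter spaces. Table 1 reports the values. Under a bound $\theta$ on $\beta\|G\|$, there is no over-rejection at all up to $\theta=1/3$. In both parameter spaces, multiplying the standard error by $\sqrt2$ always suffices, and no smaller constant does.

**Table 1.** Exact worst-case size of the test $|t|>1.96$, and the smallest critical value giving size 5%.

| $\theta$ | 1/3 | 0.4 | 0.5 | 0.7 | 0.9 | $\to1$ |
|---|---|---|---|---|---|---|
| $0\le\beta\lVert G\rVert\le\theta$: size (%) | 5.0 | 5.4 | 6.7 | 10.3 | 14.5 | 16.6 |
| critical value | 1.96 | 1.99 | 2.10 | 2.36 | 2.63 | 2.77 |
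| Row-normalized, $\lvert\beta\rvert\le\theta$: size (%) | 6.3 | 6.9 | 8.0 | 10.8 | 14.5 | 16.6 |
| critical value | 2.07 | 2.11 | 2.19 | 2.39 | 2.64 | 2.77 |

Finally, we show that the test is asymptotically valid on stable Erdős–Rényi graphs, and that the choice of standard error is decisive.

Section 2 reviews the literature and Section 3 states the results. Section 4 relates them to existing simulations, and Section 5 concludes. Proofs are in Appendix A.

## 2 Related Literature

Weak network instruments are studied by Tchuente (2019), Wang and Jadbabaie (2025) and Canen and Chadha (2026), and Hayes and Levin (2024) give minimax lower bounds. These papers explain when the first stage or the estimator deteriorates. To our knowledge, the worst-case size of the t-test in (1) has not been determined.

The closest results concern the classical just-identified model of Staiger and Stock (1997), where $\rho$ is the correlation between the structural and first-stage errors. Lee, McCrary, Moreira and Porter (2022) find that the 5% test is valid if $|\rho|\le0.565$. Angrist and Kolesár (2024) find, by numerical integration, that its size is below 10% if $|\rho|<0.76$, and they argue that applications tend to have small $\rho$. The idea that limited endogeneity rescues the t-test comes from these papers. We derive the limit from the model and obtain the size analytically.

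Their calculations do not carry over to networks. The correlation that governs the IV estimator can equal one here, and it differs from the correlation that governs the standard error. Substituting our endogeneity bound into their results would suggest validity up to $\theta\approx0.68$ and a size that is always below 10%. Both conclusions are false.

We also use ideas from spatial econometrics. Lee (2002) shows that endogeneity fades when units have many neighbors. The constant in our Proposition 2 comes from the conditional variance of an outcome given all the others (Besag, 1974), and its proof uses a zero-trace quadratic moment as in Lee (2007). Such covariance restrictions carry information on $\beta$ without any instrument (Graham, 2008). This is why the impossibility theorem of Dufour (1997) does not apply.

## 3 The t-Test in the Linear-in-Means Model

### 3.1 Model

We condition on $(G,X)$, and allow them and the coefficients to vary with $n$. Write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\Phi$ for the standard normal distribution function.

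Let $W=(\iota,X,GX)$ and $\phi=(\alpha,\gamma,\delta)'$. Let $P$ be the projection on the columns of $W$, and set $M=I-P$ and $S=I-\beta G$. As in Canen and Chadha (2026), the instrument is

$$Z=G^{(2)}X,\qquad G^{(2)}=G^2-\operatorname{diag}(G^2).$$

Our upper bounds hold for any other nonrandom $Z$, including $G^2X$, and with any fixed number of additional controls.

Put $z=MZ/\|MZ\|$. The TSLS estimator is $\hat\beta=z'Y/z'GY$. Its residual is $\hat\varepsilon=M(Y-\hat\beta GY)$, and its conventional standard error is $\hat\sigma/|z'GY|$ with $\hat\sigma^2=\|\hat\varepsilon\|^2/n$. The t-statistic for the true $\beta$ therefore satisfies

$$|t|=|z'\varepsilon|/\hat\sigma. \tag{2}$$

If $\hat\beta$ is undefined, the test does not reject.

**Assumption 3.1.**

(i) $G$ has zero diagonal, $S$ is invertible, and $MZ\neq0$.

(ii) The $\varepsilon_i$ are i.i.d. from a fixed atomless law with mean zero and finite fourth moment.

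(iii) Either the errors are normal or $\max_i|z_i|\to0$.

(iv) $\|S\|\,(1+\|G\|/\|MG\|_F)=o(\sqrt n)$.

Nothing is assumed about the first stage. Condition (iv) holds, for example, if $\|S\|=o(\sqrt n)$ and $\|G\|_F\ge2\|G\|$. Some such condition is needed. On the complete graph, $MGY$ is proportional to $MY$ and the regression fits perfectly (see Kelejian and Prucha, 2002). We normalize the error variance to one.

**Definition 3.1.** Fix $\theta\in(0,1)$. The following two classes consist of sequences of designs that satisfy Assumption 3.1 and have $g_{ij}\ge0$.

- In $\mathcal N_\theta$, $\beta\ge0$ and $\beta\|G\|\le\theta$.
- In $\mathcal R_\theta$, the rows of $G$ sum to at most one and $|\beta|\le\theta$.

For a class $\mathcal C$, let $\operatorname{Size}(\mathcal C,q)$ be the supremum over $\mathcal C$ of $\limsup_n\Pr(|t|>q)$.

The first class imposes the stability condition of Canen and Chadha (2026). The second is the usual row-normalized model. Both allow directed and weighted links.

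### 3.2 How Endogenous Is the Reflection Problem?

Let $K=\beta GS^{-1}$, so that $\beta GY=KW\phi+K\varepsilon$. Define $k_1=\operatorname{Tr}(K)/n$ and $k_2=\|K\|_F^2/n$, and set

$$\bar a=\frac{\theta}{1-\theta},\qquad \underline a=\frac{\theta}{1+\theta},\qquad \bar k=\frac{\theta^2}{1-\theta^2}.$$

**Proposition 1 (Bounds on endogeneity).** *Suppose that $\beta G$ has nonnegative entries, zero diagonal and spectral radius below one. Then $k_1\ge0$ and*

$$k_2\ge k_1+2k_1^2. \tag{3}$$

*If also $\|\beta G\|\le\theta<1$, then $k_1\le\bar k$, and $-\underline a\le z'Kz\le\bar a$ for every unit vector $z$.*

For a randomly chosen node, the squared correlation between $\varepsilon_i$ and $(K\varepsilon)_i$ is $\rho^2=k_1^2/k_2$. The proportional bias of OLS without covariates is $k_1/k_2$. When $k_1>0$, inequality (3) says that

$$\text{proportional bias}+2\rho^2\le1.$$

Reflection thus at most doubles the OLS estimand, and it keeps $\rho^2$ below one half. Equality holds for a network of identical mutual pairs.

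The next bound requires no sign restrictions and no stability. Let

$$\tau_n=\beta^2\|G\|_F^2/n .$$

**Proposition 2 (A bound at every level).** *Under Assumption 3.1, for every $q>0$,*

$$\limsup_n\Pr\big(|t|>q\sqrt{1+\tau_n}\big)\le2\Phi(-q).$$

The index $\tau_n$ is known under the null, and $\tau_n\le\theta^2$ in both classes. For a row-normalized binary network, $\tau_n$ is $\beta^2$ times the average inverse degree, with isolated nodes counted as zero. If $\beta=0.5$ and every non-isolated node has at least five friends, the size of the 5% test is at most 5.6%.

### 3.3 The Exact Size

Define

$$\Gamma(\theta)=1-\frac{(3\theta-1)_+^2}{8\theta^2}.$$

**Proposition 3 (Worst-case size).** *Let $\theta\in(0,1)$ and $q>0$.*

*(i) If $q\sqrt{\Gamma(\theta)}\le2$, then $\operatorname{Size}(\mathcal N_\theta,q)=2\Phi\big(-q\sqrt{\Gamma(\theta)}\big)$.*

*(ii) For every $q$, $\operatorname{Size}(\mathcal R_\theta,q)=2\Phi\big(-q/\sqrt{1+\theta^2}\big)$.*

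*The value in (i) is unchanged if only undirected networks are allowed. For every $\theta>1/3$ and every $q$, the test over-rejects on some sequence of unweighted undirected graphs in $\mathcal N_\theta$.*

Part (i) covers the 5% and 10% tests, as well as the corrected critical value $1.96/\sqrt{\Gamma(\theta)}$. We do not determine the exact size in $\mathcal N_\theta$ when $q\sqrt{\Gamma(\theta)}>2$, which includes the 1% test at small $\theta$. The lower bound still holds there, however, and $\Gamma(\theta)(1+\theta^2)\le9/8$. At every level, the critical value of Proposition 2 with $\tau_n=\theta^2$ is therefore within 6.1% of the best one.

The threshold has a simple interpretation. Normalize $\|G\|=1$. An irrelevant instrument that is constant on tightly knit groups drives $\hat\beta$ to one. If the rest of the network is weakly linked in pairs, the residual variance is smallest near the OLS limit $2\beta$. The standard error is then too small exactly when $1$ is closer to $2\beta$ than $\beta$ is, that is, when $\beta>1/3$.

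The harder part of (i) is to show that no instrument of intermediate strength does worse. Such an instrument can increase one tail of $t$ beyond the stated bound. We prove that the other tail always falls by at least as much.

### 3.4 Random Graph Models

Let $A$ be the adjacency matrix of an Erdős–Rényi graph with link probability $p_n$. Let $G=A/w_n$ for any scaling $w_n>0$, which may depend on $A$.

**Proposition 4 (Erdős–Rényi graphs).** *Suppose that $n^2p_n\to\infty$, $n(1-p_n)\to\infty$, $\|\beta G\|=O_p(1)$ and $S$ is invertible. Let the errors be independent of $(A,X)$ and satisfy Assumption 3.1(ii)–(iii), with the limit in (iii) taken in probability. Then $\limsup_n\Pr(|t|>q)\le2\Phi(-q)$ for every $q>0$.*

This covers the stable unscaled and scaled specifications of Canen and Chadha (2026), arbitrarily close to the stability boundary. It includes their sparse regime, where the instrument degenerates, and their dense regime, where it becomes collinear with $GX$. In these regimes a weak first stage can cost power, but it does not cause over-rejection.

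### 3.5 Robust Standard Errors

Robust standard errors replace $\hat\sigma^2$ in (2). White's version uses $\sum_iz_i^2\hat\varepsilon_i^2$, and we call the resulting statistic $t_{\rm W}$. The network-HAC version (Kojevnikov, Marmer and Song, 2021) uses

$$\hat V=\sum_{i,j}\omega\big(d(i,j)/b_n\big)\,z_iz_j\hat\varepsilon_i\hat\varepsilon_j,$$

and we call the resulting statistic $t_{\rm HAC}$. Here $d$ is the graph distance and $b_n\to\infty$. The kernel satisfies $|\omega|\le1$, $\omega(0)=1$ and $\omega(\infty)=0$, and is continuous at zero.

**Proposition 5 (Choice of standard error).**

*(i) Let $\varepsilon_i=\sigma_ie_i$, where $1\le\sigma_i^2\le\kappa$ for a fixed $\kappa$ and the $e_i$ satisfy Assumption 3.1(ii) with unit variance. Put $\Omega=\operatorname{diag}(z_i^2)$, $\bar z=\max_i|z_i|$ and $\tau_n^z=\beta^2\sum_{i,j}z_i^2g_{ji}^2$. If Assumption 3.1(i) holds and*

$$\bar z\,\|S\|\big(1+\bar z\,\|G\|/\|\Omega^{1/2}MG\|_F\big)\to0,$$

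*then $\limsup_n\Pr\big(|t_{\rm W}|>q\sqrt{1+\kappa^2\tau^z_n}\big)\le2\Phi(-q)$ for every $q>0$.*

*(ii) For every $\theta\in(0,1)$, there is a sequence in $\mathcal N_\theta\cap\mathcal R_\theta$, with normal errors and components of at most three nodes, along which $|t_{\rm HAC}|\to_p\infty$.*

Heteroskedasticity thus changes the constant but leaves the size bounded below one. By contrast, an irrelevant instrument can make the residuals sum to nearly zero within groups, and the HAC variance then collapses. Part (ii) also applies to clustering by component. It concerns the t-test only, and not the Anderson–Rubin test with a HAC variance.

## 4 Revisiting the Monte Carlo Evidence

Canen and Chadha (2026) simulate normal errors on Erdős–Rényi graphs with a fixed mean degree $d$. Their scaled specification uses $w_n=\max\{d,\sqrt{\Delta_n}\}$, where $\Delta_n$ is the maximum degree. Krivelevich and Sudakov (2003) show that $\|A\|=(1+o_p(1))\max\{np_n,\sqrt{\Delta_n}\}$ when this maximum diverges. Hence $\|G\|\to_p1$, and Proposition 4 applies to both of their values of $\beta$. It implies at least nominal asymptotic coverage however small the $F$-statistic is, in line with what they report.

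Many of their unscaled designs lie outside the stability region and have $\tau_n\approx\beta^2d$, which need not be small. For those designs Proposition 2 bounds the distortion, but it does not establish nominal coverage.

## 5 Conclusion

The reflection problem generates too little endogeneity for a weak instrument to break the conventional t-test. The worst-case size has a closed form, and a correction that depends only on the network and the null value restores validity.

Our results assume a single excluded instrument and independent structural errors. They do not cover correlated unobservables, or over-identified models with several networks, such as the application in Canen and Chadha (2026). Weak-IV robust inference remains important in those settings.

## References

Anderson, T. W. and H. Rubin (1949). Estimation of the parameters of a single equation in a complete system of stochastic equations. *Annals of Mathematical Statistics* 20.

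Angrist, J. and M. Kolesár (2024). One instrument to rule them all: The bias and coverage of just-ID IV. *Journal of Econometrics* 240.

Besag, J. (1974). Spatial interaction and the statistical analysis of lattice systems. *Journal of the Royal Statistical Society B* 36.

Bramoullé, Y., H. Djebbari and B. Fortin (2009). Identification of peer effects through social networks. *Journal of Econometrics* 150.

Canen, N. and S. Chadha (2026). Empirical challenges with peers-of-peers instruments in the linear-in-means model. arXiv:2602.24215.

Dufour, J.-M. (1997). Some impossibility theorems in econometrics with applications to structural and dynamic models. *Econometrica* 65.

Graham, B. (2008). Identifying social interactions through conditional variance restrictions. *Econometrica* 76.

Hayes, A. and K. Levin (2024). Minimax rates for the linear-in-means model reveal an identifiability-estimability gap. arXiv:2410.10772.

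Kelejian, H. and I. Prucha (2002). 2SLS and OLS in a spatial autoregressive model with equal spatial weights. *Regional Science and Urban Economics* 32.

Kojevnikov, D., V. Marmer and K. Song (2021). Limit theorems for network dependent random variables. *Journal of Econometrics* 222.

Krivelevich, M. and B. Sudakov (2003). The largest eigenvalue of sparse random graphs. *Combinatorics, Probability and Computing* 12.

Lee, D., J. McCrary, M. Moreira and J. Porter (2022). Valid t-ratio inference for IV. *American Economic Review* 112.

Lee, L.-F. (2002). Consistency and efficiency of least squares estimation for mixed regressive, spatial autoregressive models. *Econometric Theory* 18.

Lee, L.-F. (2007). GMM and 2SLS estimation of mixed regressive, spatial autoregressive models. *Journal of Econometrics* 137.

Manski, C. (1993). Identification of endogenous social effects: The reflection problem. *Review of Economic Studies* 60.

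Staiger, D. and J. Stock (1997). Instrumental variables regression with weak instruments. *Econometrica* 65.

Tchuente, G. (2019). Weak identification and estimation of social interaction models. arXiv:1902.06143.

Wang, W. and A. Jadbabaie (2025). Weak identification in peer effects estimation. arXiv:2508.04897.

## Appendix A: Proofs and Additional Results

Throughout, $e$ has i.i.d. unit-variance entries satisfying Assumption 3.1(ii). We repeatedly use $\operatorname{Var}(e'Ce)=O(\|C\|_F^2)$ and $|\operatorname{Tr}(PC)|\le3\|C\|$. By Assumption 3.1(iii), $z'\varepsilon\to_dN(0,1)$.

### A.1 Endogeneity and the Residual Variance

***Proof of Proposition 1.*** Let $B=\beta G$ and $R(s)=(I-sB)^{-1}$, so that $R(1)=I+K$. The Neumann series gives $K\ge B\ge0$ entrywise.

Split each closed walk from $i$ at its returns to $i$. This gives $R(s)_{ii}=1/(1-F_i(s))$, where $F_i(s)=\sum_lf_{il}s^l$ and $f_{il}\ge0$ is the total weight of the walks that first return at step $l$. There are no self-links, so $f_{i1}=0$, and hence $F_i'(1)\ge2F_i(1)$. Since $R(s)^2=\frac{d}{ds}[sR(s)]$, at $s=1$ we obtain

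$$(R^2)_{ii}=R_{ii}+F_i'(1)R_{ii}^2\ge R_{ii}+2R_{ii}(R_{ii}-1).$$

Equivalently, $(K^2)_{ii}\ge K_{ii}+2K_{ii}^2$. Averaging over $i$, and using Jensen's inequality and $\|K\|_F^2\ge\operatorname{Tr}(K^2)$, proves (3).

Now let $\|B\|\le\theta$. From $K=B(I+K)$, every unit vector $z$ satisfies

$$(1-\theta^2)\|Kz\|^2\le\theta^2(1+2z'Kz).$$

Averaging over the coordinate vectors gives $(1-\theta^2)k_2\le\theta^2(1+2k_1)$, and then (3) gives $k_1\le\bar k$. With $a=z'Kz$ we have $a^2\le\|Kz\|^2$, so $a^2\le\theta^2(1+a)^2$. This is $-\underline a\le a\le\bar a$. ∎

**Lemma 1.** *For any nonrandom vectors $m$ and matrices $F\ne0$, we have $\|m\|+\|F\|_F=O_p(\|m+Fe\|)$.*

*Proof.* We first show that $\Pr(|a'e-s|\le\eta)\to0$ as $\eta\to0$, uniformly in $n$, $s$ and unit vectors $a$. If some $|a_i|\ge\sqrt\eta$, condition on the other coordinates and use the uniform continuity of the distribution function of $e_i$. Otherwise the Berry–Esseen theorem gives the bound $O(\sqrt\eta)$.

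Let $\chi$ be an independent standard normal vector. Conditioning on $\chi$, the previous paragraph gives $\|F'\chi\|=O_p(|\chi'(m+Fe)|)$. Conditioning on $e$ gives $|\chi'(m+Fe)|=O_p(\|m+Fe\|)$. Also $\|F\|_F=O_p(\|F'\chi\|)$, because

$$\mathbb E\exp(-s\|F'\chi\|^2)\le(1+2s\|F\|_F^2)^{-1/2}\quad\text{for all } s>0.$$

Thus $\|F\|_F=O_p(\|m+Fe\|)$. Finally, $\|m\|\le\|m+Fe\|+O_p(\|F\|_F)$. ∎

**Lemma 2.** *Let $\varepsilon=\Sigma^{1/2}e$, with $\Sigma=\operatorname{diag}(\sigma_i^2)$ and $1\le\sigma_i^2\le\kappa$. Let $\Omega=\operatorname{diag}(\omega_i)$ be nonnegative with trace one, and put $\bar\omega=\max_i\omega_i$ and $\bar\sigma^2=\sum_i\omega_i\sigma_i^2$. Suppose that Assumption 3.1(i) holds and*

$$\sqrt{\bar\omega}\,\|S\|\big(1+\sqrt{\bar\omega}\,\|G\|/\|\Omega^{1/2}MG\|_F\big)\to0.$$

*Then*

$$\Big(1+\kappa^2\beta^2\sum_{i,j}\omega_ig_{ji}^2\Big)\,\hat\varepsilon'\Omega\hat\varepsilon\ge\bar\sigma^2(1-o_p(1)).$$

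*Proof.* Write $\Omega^{1/2}\hat\varepsilon=r-(\hat\beta-\beta)d$, where $r=\Omega^{1/2}M\varepsilon$ and $d=\Omega^{1/2}MGY$. We have $d=m+Fe$, with $m$ nonrandom and $F=\Omega^{1/2}MGS^{-1}\Sigma^{1/2}$.

We construct a vector that is nearly orthogonal to $d$ but not to $r$. Let $u=Ue$, with $U=\Omega^{1/2}\Sigma S'\Sigma^{-1/2}$. Then $\|U\|\le\kappa\sqrt{\bar\omega}\|S\|\to0$.

Since $G$ has zero diagonal,

$$\mathbb E[u'd]=\operatorname{Tr}(\Sigma\Omega MG)=-\operatorname{Tr}(\Sigma\Omega PG)=O(\bar\omega\|G\|).$$

This is $o(\|F\|_F)$, because $\|F\|_F\ge\|\Omega^{1/2}MG\|_F/\|S\|$. The standard deviation of $u'd$ is $O(\|U\|(\|m\|+\|F\|_F))$. By Lemma 1, $u'd=o_p(\|d\|)$.

Next, $\mathbb E[u'r]=\operatorname{Tr}(S\Sigma\Omega M)=\bar\sigma^2+O(\bar\omega\|S\|)$, and the standard deviation of $u'r$ is $O(\|U\|)$. Hence $u'r=\bar\sigma^2+o_p(1)$. Similarly, $\|u\|^2=\|U\|_F^2(1+o_p(1))$, where

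$$1\le\|U\|_F^2\le\bar\sigma^2+\kappa^2\beta^2\sum_{i,j}\omega_ig_{ji}^2 .$$

Let $r_0$ be the residual from projecting $r$ on $d$. Since $\|r\|=O_p(1)$, we have $|u'(r-r_0)|\le\|r\|\,|u'd|/\|d\|=o_p(1)$. Therefore

$$\|\Omega^{1/2}\hat\varepsilon\|\,\|u\|\ge\|r_0\|\,\|u\|\ge\bar\sigma^2-o_p(1).$$

Squaring and using $\bar\sigma^2\ge1$ completes the proof. ∎

***Proof of Propositions 2 and 5(i).*** For Proposition 2, apply Lemma 2 with $\Omega=I/n$ and $\kappa=1$, and use (2). For Proposition 5(i), take $\omega_i=z_i^2$. Since $\|S\|\ge1$, the hypothesis implies $\bar z\to0$, and so $z'\varepsilon/\bar\sigma\to_dN(0,1)$. ∎

### A.2 A Gaussian Inequality

For $k>0$, define

$$\psi_k(h)=1-\frac{2k}{h}+\frac{k(1+2k)}{h^2},\qquad \psi_k(0)=\infty .$$

**Lemma 3.** *Let $\theta\in[1/3,1)$ and $\Gamma=\Gamma(\theta)$. Let $0<k\le\bar k$, $-\underline a\le a\le\bar a$, $\mu\in\mathbb R$ and $0<c\le2$. For $\xi\sim N(0,1)$,*

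$$\Pr\{\Gamma\xi^2\ge c^2\psi_k(a+\mu/\xi)\}\le2\Phi(-c).$$

*Proof.* Write $\psi=\psi_k$. Put $\zeta=2-1/\bar a\in[0,2)$ and $\epsilon=1-\Gamma=\zeta^2/8$.

*Step 1: two lower bounds on $\psi$.* We have $\psi(h)=1+[k(1-2h)+2k^2]/h^2$. This is at least $1$ for $h\le1/2$, and at least $1-(2-1/h)^2/8$ for $h>1/2$. Moreover,

$$\min_h\psi(h)=1-\frac{k}{1+2k}\ge\frac1{1+\theta^2}.$$

With $o=1+\theta^2$, we have $\Gamma o=o(6\theta-o)/(8\theta^2)\le9/8$. Hence

$$\psi(h)\ge\Gamma\ \text{ for }h\le\bar a,\qquad \psi(h)\ge\tfrac89\Gamma\ \text{ for all }h. \tag{4}$$

*Step 2: the two tails.* By symmetry, take $\mu\ge0$. Let $x$ be the infimum of the positive $\xi$ in the event, and let $y$ be the infimum of $|\xi|$ over the negative $\xi$ in the event. An empty infimum is $\infty$. The probability is at most $\Phi(-x)+\Phi(-y)$.

For $\xi<0$ we have $a+\mu/\xi\le\bar a$, so $y\ge c$ by (4). We are done unless $x<c$. In that case write

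$$x^2=c^2(1-u),\qquad y^2=c^2(1+v),$$

where $0<u\le1/9$ by (4). We claim that

$$v\ge\frac{u}{1-11u/4}. \tag{5}$$

The right side is at most $4/25$, so we may assume $v\le1/6$. Put $h_+=a+\mu/x$ and $h_-=a-\mu/y$. By continuity,

$$\psi(h_+)=\Gamma(1-u),\qquad \psi(h_-)=\Gamma(1+v).$$

In particular, $h_+>\bar a$ and $h_-\ne0$.

*Step 3: proof of (5) when $h_->0$.* Put $b_\pm=1/h_\pm$. The function $Q(b)=\psi(1/b)/\Gamma-1$ is a convex quadratic. It is negative at $b_+$ and nonnegative for $b\ge1/\bar a$. Its roots therefore satisfy

$$b_2<b_+<b_1\le1/\bar a\le b_-.$$

Write $b_+=b_1-s_+(b_1-b_2)$ and $b_-=b_1+s_-(b_1-b_2)$. Then

$$u=Cs_+(1-s_+),\qquad v=Cs_-(1+s_-),\qquad C=-4\min Q\le4/9 .$$

Since $a\le1/b_1$,

$$x(h_+-1/b_1)\le\mu\le y(1/b_1-h_-).$$

As $0<b_+\le b_-$, this implies $xs_+\le ys_-$, that is,

$$\frac{u\sqrt{1-u}}{1-s_+}\le\frac{v\sqrt{1+v}}{1+s_-}.$$

We have $s_+\ge9u/4$. We also have $s_-\ge5v/3$, because $s_-(1+s_-)\ge9v/4$ and $v\le1/6$. For $u\le1/9$ and $v\le1/6$,

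$$1-\tfrac94u\le\big(1-\tfrac74u\big)\sqrt{1-u},\qquad 1+\tfrac53v\ge(1+v)^{3/2}.$$

Hence $u/(1-7u/4)\le v/(1+v)$. This gives $1/u-1/v\ge11/4$, which is (5).

*Step 4: proof of (5) when $h_-<0$.* Let $\ell=k+1/2$, so that $\psi(h)=1-2k(h-\ell)/h^2$. Define

$$U=1-\psi(h_+)=\Gamma u+\epsilon>0,\qquad V=\psi(h_-)-1=\Gamma v-\epsilon>0 .$$

Since $y\ge x$, we have $|h_-|\le h_+-2a\le\eta$, where $\eta=h_++2\underline a$. Also $h_+>\ell$, and $s\mapsto s^2/(s+\ell)$ is increasing on $(0,\infty)$. Therefore

$$\frac{2k}{U}=h_++\ell+\frac{\ell^2}{h_+-\ell},\qquad \frac{2k}{V}\le\eta-\ell+\frac{\ell^2}{\eta+\ell}.$$

Subtracting and using $k\le\bar k$ gives

$$\frac1U-\frac1V\ge1+\frac{1-2\underline a}{2k}\ge\Lambda,\qquad \Lambda:=1+\frac1{2\bar a^2}\in[3-2\zeta,\,3].$$

In particular $V\ge U$, so $UV=\Gamma^2uv+\epsilon(V-U+\epsilon)\ge\Gamma^2uv$. It follows that

$$\Gamma(v-u)=V-U+2\epsilon\ge\Lambda\Gamma^2uv+2\epsilon.$$

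Divide by $\Gamma uv$ and use $uv\le1/54$:

$$\frac1u-\frac1v\ge\Lambda(1-\epsilon)+108\epsilon\ge3-2\zeta+\frac{105}{8}\zeta^2\ge3-\frac8{105}>\frac{11}4 .$$

This proves (5).

*Step 5: comparison of the tails.* Let $f(s)=\exp(-c^2s/2)/\sqrt{1+s}$. Up to a common positive factor,

$$\Phi(-x)-\Phi(-c)=\int_0^uf(-s)\,ds,\qquad \Phi(-c)-\Phi(-y)=\int_0^vf(s')\,ds' .$$

For $0\le s\le u$, put $r=(1-11s/4)^{-1}\in[1,3/2]$ and $s'=rs$. Then $ds'=r^2ds$, and $s'\le v$ by (5). It suffices to show that $f(-s)\le r^2f(s')$.

We have $s+s'=\frac4{11}(r-1/r)$. Using $c\le2$ and $s\le1/9$,

$$\log\frac{f(-s)}{f(s')}\le2(s+s')+\frac{s+s'}{2(1-s)}\le\frac{41}{44}\Big(r-\frac1r\Big).$$

The inequality $\log r\ge2(r-1)/(r+1)$ gives $r-1/r\le\frac{25}{12}\log r$ on $[1,3/2]$. Since $\frac{41}{44}\cdot\frac{25}{12}<2$, the proof is complete. ∎

### A.3 The Exact Size

***Proof of Proposition 3, upper bounds.*** In (ii), $\tau_n\le\theta^2$, so Proposition 2 gives the bound.

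In (i), we may assume $\theta\ge1/3$, because the classes are nested and $\Gamma=1$ below $1/3$. It suffices to show that every subsequence has a further subsequence along which the bound holds. If $\tau_n\to0$, Proposition 2 applies. We may therefore assume that $\tau_n$ is bounded away from zero. In particular, $\beta>0$.

Put $m=KW\phi$, and note that $\|K\|\le\bar a$. Pass to a subsequence along which

$$k_1\to k,\quad k_2\to k_*,\quad a_n:=z'Kz\to a,\quad \|Mm\|^2/n\to\nu\in[0,\infty],\quad z'm\to\mu_0\in[-\infty,\infty].$$

By Proposition 1, $0\le k\le\bar k$, $k_*\ge k+2k^2$ and $-\underline a\le a\le\bar a$. Also $k_*>0$, because $k_2\ge\tau_n$.

Let $D=M(m+K\varepsilon)$ and $z^\perp=K'z-a_nz$. Then $z^\perp$ is orthogonal to $z$ and has norm at most $\bar a$. With $\xi_n=z'\varepsilon$, we have

$$\hat\varepsilon=M\varepsilon-bD,\qquad b=\frac{\hat\beta-\beta}{\beta}=\frac{\xi_n}{\eta_n},\qquad \eta_n=z'm+a_n\xi_n+\varepsilon'z^\perp .$$

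Suppose that $\nu=\infty$. Then $\|D\|=\|Mm\|(1+o_p(1))$ and $\varepsilon'D=O_p(n+\|Mm\|)$. Thus $(\varepsilon'D)^2/\|D\|^2=o_p(n)$, and $\hat\sigma^2\ge1-o_p(1)$.

Suppose instead that $\nu<\infty$. The Gram matrix of $(M\varepsilon,D)/\sqrt n$ then converges in probability to

$$\begin{pmatrix}1&k\\k&k_*+\nu\end{pmatrix},$$

which is positive definite. Hence, whatever the value of $b$,

$$\hat\sigma^2=(1+o_p(1))\big(1-2kb+(k_*+\nu)b^2\big). \tag{6}$$

If $k=0$, this gives $\hat\sigma^2\ge1-o_p(1)$. The same holds if $|\mu_0|=\infty$, since then $b\to_p0$. In all the cases so far, the limiting rejection probability is at most $2\Phi(-q)$.

It remains to treat $k>0$ with $\nu$ and $\mu_0$ finite. By (2) and (6),

$$t^2\le(1+o_p(1))\,\xi_n^2/\psi_k(\eta_n/\xi_n).$$

The ratio on the right extends to a continuous function of $(\xi_n,\eta_n)\in\mathbb R^2$, because $\psi_k$ is bounded away from zero.

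Along a further subsequence, $(\xi_n,\varepsilon'z^\perp)\to_d(\xi,\xi^\perp)$ with independent components. This is immediate for normal errors. Otherwise let $\bar z=\max_i|z_i|$ and $J=\{i:(z_i^\perp)^2>\bar z\}$. Then $|J|\le\bar a^2/\bar z$, so $\sum_{i\in J}z_i^2\le\bar a^2\bar z\to0$. By the Lindeberg theorem, the parts of the two sums outside $J$ are asymptotically jointly normal, and their covariance tends to zero. They are independent of the parts inside $J$, and $\xi_n$ has a negligible part inside $J$. This proves the claim.

The portmanteau theorem now gives

$$\limsup_n\Pr(|t|>q)\le\Pr\big\{\xi^2\ge q^2\psi_k\big(a+(\mu_0+\xi^\perp)/\xi\big)\big\}.$$

Condition on $\xi^\perp$ and apply Lemma 3 with $c=q\sqrt\Gamma$. ∎

The lower bounds use networks made of a small core and many mutual pairs.

**Lemma 4.** *Let the errors be standard normal and $\beta=\theta$. Fix $g_0\in(0,1]$ and $h>0$. Let $G$ have zero diagonal and spectral radius at most one. Let it consist of a core of $n_0$ nodes and of isolated mutual pairs with link weight $g_0$. On the pairs, let $X$ take the four patterns $(\pm1,\pm1)$ in asymptotically equal proportions. Let $\ell_n\ge1$ bound $\|G\|$, $\|K\|$ and the absolute entries of $W$. Suppose that $Z\ne0$ and*

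$$\ell_n^4n_0=o(n),\qquad \|KW\phi\|\to0,\qquad \|K'Z-hZ\|=o(\|Z\|).$$

*Then Assumption 3.1 holds for large $n$, $\|K'z-hz\|\to0$, and $(\hat\beta-\beta)/\beta\to_p1/h$. Moreover,*

$$\Pr(|t|>q)\to2\Phi\big(-q\sqrt{\psi_k(h)}\big),\qquad k=\frac{\theta^2g_0^2}{1-\theta^2g_0^2}.$$

*Proof.* On a mutual pair $G^2$ is diagonal, so $Z$ is supported on the core. Since $W'W/n\to\operatorname{diag}(1,1,g_0^2)$, we have $\|PZ\|^2=O(\ell_n^2n_0/n)\|Z\|^2$. Thus $\ell_n\|PZ\|=o(\|Z\|)$, which gives $MZ\ne0$ and $\|K'z-hz\|\to0$. Condition (iv) follows from $\|MG\|_F^2\ge g_0^2(n-n_0)-3\ell_n^2$.

It follows that $\beta z'GY=hz'\varepsilon+o_p(1)$, so $(\hat\beta-\beta)/\beta\to_p1/h$. On a pair, the eigenvalues of $K$ are $\pm\theta g_0/(1\mp\theta g_0)$. Their mean is $k$ and their mean square is $k+2k^2$. The core and the projection $P$ contribute $o_p(1)$ to $\hat\sigma^2$. The law of large numbers gives $\hat\sigma^2\to_p\psi_k(h)$, and (2) gives the result. ∎

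In the designs below we take $\alpha=\gamma=0$, and $\delta\neq0$ small enough that $\|KW\phi\|\to0$. The identification condition $\beta\gamma+\delta\ne0$ therefore holds for every $n$.

***Proof of Proposition 3, lower bound in (i).*** Let the core consist of $o(n)$ cliques of a fixed size $N\ge3$, with link weight $1/(N-1)$ and $X=1$. Then $G$ is symmetric, $\|G\|=1$, and $Z$ equals $(N-2)/(N-1)$ on the core. Thus $GZ=Z$ and $K'Z=\bar aZ$, so Lemma 4 applies with $h=\bar a$.

For $\theta>1/3$, choose

$$g_0^2=\frac{3\theta-1}{\theta^2(3-\theta)}.$$

This is below one, because the denominator exceeds the numerator by $(1-\theta)^3$. Then $k=(2\bar a-1)/4$ and $\psi_k(\bar a)=\Gamma(\theta)$. For $\theta\le1/3$, let $g_0\downarrow0$, so that $\psi_k(\bar a)\to1$.

For the last assertion of the proposition, choose $g_0=1/(N-1)$. All links then have the same weight, so the network is an unweighted graph after rescaling $G$ and $\beta$. If $\theta>1/3$, then $2\bar a>1$. For large $N$, $k$ is small and

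$$\psi_k(\bar a)=1-\frac{k(2\bar a-1-2k)}{\bar a^2}<1.\qquad∎$$

***Proof of Proposition 3, lower bound in (ii).*** Take $g_0=1$ and put

$$\lambda=\frac{1+\theta^2}{2\theta}>1,\qquad h=\frac{\theta\lambda}{1-\theta\lambda}=\frac{1+\theta^2}{1-\theta^2}.$$

Then $\theta\lambda<1$, $k=\bar k$ and $h=1+2k$. Hence $\psi_k(h)=1/(1+\theta^2)$.

Fix an integer $N>\lambda^2$. The core has levels $l=-L,\dots,L$, and level $l$ contains $n_l=2N^{\max(l,0)}$ nodes. Each node at a level $l>-L$ names one friend at level $l-1$, and all nodes at level $l-1$ are named equally often. The two nodes at level $-L$ name each other. Every row of $G$ then sums to one.

Set $X=\lambda^{l+2}/n_{l+2}$ on the levels $-L<l\le L-2$, and $X=0$ on the other levels. Then $Z$ is constant on each level. Its level totals are $T_l=\lambda^l$ for $-L+3\le l\le L$, and $T_l=0$ otherwise.

The matrix $G'$ preserves constancy on levels. It moves each total down one level and keeps the bottom total in place. The total of $K'Z$ at a level $l>-L$ is therefore $\sum_{j\ge1}\theta^jT_{l+j}$. At the bottom level, it is the same sum divided by $1-\theta$.

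These totals lie between $0$ and $h\lambda^l/(1-\theta)$. For each fixed $l$ they converge to $h\lambda^l$ as $L\to\infty$. A vector that is constant on levels with totals $T_l$ has squared norm $\sum_lT_l^2/n_l$, and $\sum_{l\in\mathbb Z}\lambda^{2l}/n_l<\infty$. By dominated convergence, $\|K'Z-hZ\|\to0$, while $\|Z\|^2\ge1/2$.

Let $L\to\infty$ slowly enough that $\ell_n^4n_0=o(n)$, and apply Lemma 4. ∎

### A.4 Random Graphs and HAC Standard Errors

***Proof of Proposition 4.*** We show that $\tau_n\to_p0$ and that Assumption 3.1(iv) holds in probability. Proposition 2 then applies conditionally on $(A,X)$, along almost surely convergent subsequences. When $MZ=0$, the test does not reject.

Let $\bar d$ be the average degree. Since $\|A\|\ge\max\{\bar d,\sqrt{\Delta_n}\}$,

$$\tau_n=\|\beta G\|^2\,\bar d/\|A\|^2\le O_p(1)\min\{1/\bar d,\ \bar d/\Delta_n\}.$$

Pass to a subsequence along which $np_n$ converges in $[0,\infty]$. If the limit is infinite, then $\bar d\to_p\infty$. If it is zero, then $\bar d\to_p0$ and $\Delta_n\ge1$ with probability tending to one. Otherwise $\bar d=O_p(1)$ and $\Delta_n\to_p\infty$. In each case $\tau_n\to_p0$.

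Put $v=p_n(1-p_n)$, so that $n^2v\to\infty$, and let $E=A-p_n(\iota\iota'-I)$. Chebyshev's inequality gives $\|E\|_F^2=n^2v(1+o_p(1))$. Counting closed walks gives $\mathbb E\operatorname{Tr}(E^4)\le2n^3v^2+n^2v$, and so $\|E\|^2=o_p(n^2v)$.

Because $M\iota=0$, we have $MA=M(E-p_nI)$. Since $E$ has zero diagonal,

$$\|MA\|_F^2\ge\|E\|_F^2+np_n^2-3\|E-p_nI\|^2\ge n^2v(1-o_p(1)).$$

Together with $\|A\|\le np_n+\|E\|$, this gives

$$\frac{\|A\|^2}{n\|MA\|_F^2}=O_p\Big(\frac{1}{n(1-p_n)}\Big)=o_p(1).$$

As $\|S\|=O_p(1)$, condition (iv) follows. ∎

***Proof of Proposition 5(ii).*** Use the clique design with $N=3$ and $g_0=1$, and let the number of triangles diverge while remaining $o(n)$. This design lies in both classes, and $h=\bar a$.

For a component $c$, let $z_c$ be $z$ with the entries outside $c$ set to zero. Every component has diameter one. With $\omega_n=\omega(1/b_n)\to1$,

$$\hat V=\omega_n\sum_c(z_c'\hat\varepsilon)^2+(1-\omega_n)\sum_iz_i^2\hat\varepsilon_i^2 .$$

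Let $T=I-K/h$, which is symmetric and bounded in norm. By Lemma 4,

$$\hat\varepsilon=MT\varepsilon+o_p(1)\,MK\varepsilon+\text{a vector of norm }o_p(1).$$

For any nonrandom matrix $C$, both $\sum_c(z_c'C\varepsilon)^2$ and $\sum_iz_i^2(C\varepsilon)_i^2$ have expectation at most $\|C\|^2$. It therefore suffices to show that $\sum_c\|TMz_c\|^2\to0$.

The matrix $T$ is block diagonal and the $z_c$ are orthogonal, so

$$\sum_c\|TMz_c\|^2\le2\|Tz\|^2+2\|T\|^2\sum_c\|Pz_c\|^2\le2\|Tz\|^2+6\|T\|^2\max_c\|z_c\|^2 .$$

The first term vanishes by Lemma 4. The second vanishes because $z-Z/\|Z\|\to0$ in norm and $Z$ is spread evenly over a diverging number of triangles. Thus $\hat V\to_p0$, while $z'\varepsilon\sim N(0,1)$. Hence $|t_{\rm HAC}|\to_p\infty$. ∎
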